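\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\def\NN{{\mathbb{N}}}
\def\RR{{\mathbb{R}}}

\title{A short proof of local superexponential stabilizability\\
for a degenerate heat equation with bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cannarsa and Urbani on the equation
\[
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,\qquad t>0,\ x\in(0,1),
\]
with a Dirichlet condition at $x=1$ and, at $x=0$, a Dirichlet condition if $\alpha<1$ or a zero flux condition if $\alpha\geq1$. If the initial state is close enough to the ground state in $L^2(0,1)$, a suitable scalar control $p$ makes the solution approach the ground state solution at a doubly exponential rate. The theorem was obtained for $\alpha\in[0,3/2)$, and the present proof covers all $\alpha\in[0,2)$. One identity of Rellich type gives both the eigenvalue gap and the size of the coupling coefficients, and the control is built from elementary delay operators. No Bessel functions, complex analysis or earlier controllability results are needed.

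\medskip\noindent\textbf{Keywords:} bilinear control, stabilization, degenerate parabolic equations, Rellich identity, moment problem
\end{abstract}

\section{Introduction}

Diffusion coefficients that vanish on the boundary appear in models from genetics and climatology, and the corresponding additive control problems have been widely studied (see, for instance, \cite{acf,cmvn}). Here the control is a real function of time which multiplies the state. For $\alpha\in[0,2)$ we consider
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,&(t,x)\in(0,\infty)\times(0,1),\\[1mm]
u(t,1)=0,\quad
\left\{\begin{array}{ll}
u(t,0)=0&\mbox{if }\alpha\in[0,1),\\
(x^{\alpha}u_x)(t,0)=0&\mbox{if }\alpha\in[1,2),
\end{array}\right.\\[3mm]
u(0,x)=u_0(x).
\end{array}
\right.
\end{equation}
In the real Hilbert space $X=L^2(0,1)$ this reads $u'+Au+p(t)Bu=0$, where $Au=-(x^\alpha u_x)_x$ and $Bu=x^{2-\alpha}u$.

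By a theorem of Ball, Marsden and Slemrod \cite{bms}, the states that such a system can reach from a given $u_0$ form a set with empty interior. It is therefore natural to aim at one particular trajectory. Let $\lambda_1\leq\lambda_2\leq\dots$ be the eigenvalues of $A$ and $\varphi_1,\varphi_2,\dots$ the corresponding orthonormal eigenfunctions. The target will be the \emph{ground state solution} $\psi_1(t)=e^{-\lambda_1t}\varphi_1$. Cannarsa and Urbani proved the following.

\begin{thm}[\cite{cu}]\label{old}
Let $\alpha\in[0,3/2)$. There are constants $M,\omega>0$, depending only on $\alpha$, with the following property. Given $\rho>0$, one can find $R>0$ such that, whenever $\|u_0-\varphi_1\|<R$, the mild solution of \eqref{eq} associated with some $p\in L^2_{loc}(0,\infty)$ obeys
\[
\|u(t)-\psi_1(t)\|\leq Me^{-\rho e^{\omega t}-\lambda_1t},\qquad\forall t\geq0.
\]
\end{thm}

Their proof has three layers. First, Bessel functions and their zeros are used to bound $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}$ and $|\langle B\varphi_1,\varphi_k\rangle|$ from below. These bounds are then inserted in an abstract stabilization theorem of Alabau-Boussouira, Cannarsa and Urbani \cite{acu}. That theorem, in turn, relies on estimates for families biorthogonal to real exponentials, which go back to Fattorini and Russell \cite{fr} and are usually proved with entire functions and the Paley--Wiener theorem (see \cite{cmvb}).

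Later, the same spectral bounds and an estimate of the control cost in small time led to local exact controllability to $\psi_1$, again for $\alpha<3/2$ \cite[Section 6.5]{acu2}. We do not address that property. More recently, Marbach \cite{m} gave a short account of the passage from linear to nonlinear controllability, and an elementary treatment of the moment problem with exponents $k^2$. He solves the first $N$ moment equations through a Vandermonde matrix. His bound on the cost grows with $N$, and a Lebeau--Robbiano iteration takes care of the remaining modes.

Our goal is a direct proof of Theorem \ref{old} which replaces all three layers. It works for every $\alpha\in[0,2)$, with $M=1$ and $\omega=(\log2)/8$. We take from the literature only the functional setting recalled in sections 2.1 and 2.2. The proof rests on two observations.

The first is that all the required spectral information is contained in the identity
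\begin{equation}\label{key}
(\lambda_j-\lambda_k)^2\,|\langle B\varphi_j,\varphi_k\rangle|=2(2-\alpha)^2\sqrt{\lambda_j\lambda_k},\qquad j\neq k.
\end{equation}
For $j=1$ it gives the coupling coefficients. For $j=k+1$ it gives the gap, just because $\|B\|\leq1$. It is the degenerate counterpart of identities for the Laplacian due to Rellich \cite{r} and Barnett \cite[Lemma 1.1]{ba}. Barnett also combines his identity with the boundedness of the multiplier, in order to prove that boundary traces of eigenfunctions are almost orthogonal. For $j=1$ and $\alpha<3/2$, the intermediate formula \eqref{off} below is already in \cite{cu}. Boundary terms at $x=0$ are removed by an integrability argument taken from \cite[Proposition 2.5]{acl}.

The second observation is that a biorthogonal family can be constructed by hand. A suitable combination of a signal and a delayed copy of it does not excite a prescribed mode. This is the principle of posicast control and input shaping \cite{s,ss}, and it is related to Haraux's way of removing one frequency \cite{h}. We apply it once for each mode $j\neq k$, with delay $|j-k|^{-3/2}$. Summable sequences of delays are familiar from the mollifiers of the complex-analytic approach \cite{cmvb}. With equal delays, one would obtain the Vandermonde products of \cite[Section 1.3]{m}, which is the closest construction we know. Unequal delays make the bound independent of the number of modes, so that no Lebeau--Robbiano iteration is required. The proof then ends with the quadratic iteration of \cite{acu}, which we carry out directly on Duhamel's formula.

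Section 2 describes the setting and proves the two observations. The theorem is stated and proved in section 3.

\section{Preliminaries}

Throughout, $I=(0,1)$, $\alpha\in[0,2)$ and $\beta=2-\alpha>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $X$. Since $0\leq x^\beta\leq1$ on $I$, we have $\|B\|\leq1$.

\subsection{Weak and strong degeneracy}

Let $H^1_\alpha(I)$ consist of those $u\in X$ that are locally absolutely continuous on $(0,1]$ and satisfy $x^{\alpha/2}u'\in X$. In the \emph{weakly degenerate} case, $\alpha\in[0,1)$, such functions are absolutely continuous on $[0,1]$, and the domain of $A$ is
\[
D(A)=\{u\in H^1_\alpha(I):\ x^\alpha u'\in H^1(I),\ u(0)=u(1)=0\}.
\]
In the \emph{strongly degenerate} case, $\alpha\in[1,2)$, it is
\[
D(A)=\{u\in H^1_\alpha(I):\ x^\alpha u'\in H^1(I),\ u(1)=0\},
\]
and $(x^\alpha u')(0)=0$ holds automatically because $x^{-\alpha}\notin L^1(I)$.

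In both cases $A$ is self-adjoint with compact resolvent (see \cite{cmp,cmvn} and \cite[Appendix]{acf}), and the usual integration by parts is valid (see \cite[Proposition 2.5]{acl}):
\begin{equation}\label{green}
\langle Au,w\rangle=\int_0^1x^\alpha u'w'\,dx,\qquad\forall u,w\in D(A).
\end{equation}
Thus $\{\varphi_k\}_{k\in\NN^*}$ is an orthonormal basis of $X$. Moreover $\lambda_1>0$, by \eqref{green} and the condition at $x=1$. We set
\[
\mu_k=\lambda_k-\lambda_1\geq0,\qquad b_k=\langle B\varphi_1,\varphi_k\rangle.
\]

\subsection{Mild solutions}

For $u_0\in X$ and $p\in L^2_{loc}([0,\infty))$, problem \eqref{eq} has exactly one \emph{mild solution} \cite{bms}, that is, one function $u\in C([0,\infty);X)$ such that
\begin{equation}\label{mild}
u(t)=e^{-tA}u_0-\int_0^tp(s)e^{-(t-s)A}Bu(s)\,ds,\qquad\forall t\geq0.
\end{equation}

\subsection{Eigenvalues and coupling coefficients}

\begin{prop}\label{spec}
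Let $\alpha\in[0,2)$ and $\gamma=\min\{\sqrt{\lambda_1},\beta/3\}$. Then:
\begin{enumerate}
\item identity \eqref{key} holds for all $j\neq k$;
\item $|\mu_j-\mu_k|\geq\gamma^2(j-k)^2$ for all $j,k\in\NN^*$;
\item $b_k\neq0$ for all $k\in\NN^*$, and $\sum_{k\geq1}e^{-\mu_k}/|b_k|<\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Let $f=\varphi_j$ and $g=\varphi_k$, where $j=k$ is allowed for the moment. The product rule, together with $(x^\alpha f')'=-\lambda_jf$ and $(x^\alpha g')'=-\lambda_kg$, gives on $(0,1]$
\begin{align*}
(xfg)'&=fg+xf'g+xfg',\\
(x^{1+\alpha}f'g')'&=(1-\alpha)x^\alpha f'g'-\lambda_jxfg'-\lambda_kxf'g,\\
\big(x^2(f'g-fg')\big)'&=\beta x(f'g-fg')-(\lambda_j-\lambda_k)x^\beta fg.
\end{align*}
Let $F$ be any of the three functions differentiated on the left. Since $f$, $g$, $x^{\alpha/2}f'$ and $x^{\alpha/2}g'$ belong to $X$, and $x\leq x^{\alpha/2}$, both $F'$ and $F/x$ are integrable on $I$. The first fact shows that $F$ has a limit at $0$, and the second forces this limit to be $0$.

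Set $d_{jk}=\int_0^1x\varphi_j'\varphi_k\,dx$. Integrating over $I$ and using \eqref{green} and $f(1)=g(1)=0$, we get
\begin{align}
0&=\delta_{jk}+d_{jk}+d_{kj},\label{i1}\\
\varphi_j'(1)\varphi_k'(1)&=(1-\alpha)\lambda_k\delta_{jk}-\lambda_jd_{kj}-\lambda_kd_{jk},\label{i2}\\
(\lambda_j-\lambda_k)\langle B\varphi_j,\varphi_k\rangle&=\beta(d_{jk}-d_{kj}).\label{i3}
\end{align}
If $j=k$, then \eqref{i1} gives $d_{kk}=-1/2$, and \eqref{i2} becomes
\begin{equation}\label{diag}
\varphi_k'(1)^2=\beta\lambda_k.
\end{equation}
If $j\neq k$, then $d_{kj}=-d_{jk}$, and \eqref{i2} becomes $\varphi_j'(1)\varphi_k'(1)=(\lambda_j-\lambda_k)d_{jk}$. Multiplying \eqref{i3} by $\lambda_j-\lambda_k$, we find
\begin{equation}\label{off}
(\lambda_j-\lambda_k)^2\langle B\varphi_j,\varphi_k\rangle=2\beta\,\varphi_j'(1)\varphi_k'(1).
\end{equation}
Now \eqref{key} follows from \eqref{diag} and \eqref{off}.

\smallskip
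2. Take $j=k+1$ in \eqref{key}. Since $\|B\|\leq1$, we obtain $(\lambda_{k+1}-\lambda_k)^2\geq\beta^2\lambda_k$. As $\beta\geq3\gamma$ and $\sqrt{\lambda_k}\geq\gamma$, this yields
\[
\lambda_{k+1}\geq\lambda_k+3\gamma\sqrt{\lambda_k}\geq\big(\sqrt{\lambda_k}+\gamma\big)^2.
\]
Hence $\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\geq\gamma$ for every $k$, and
\[
|\mu_j-\mu_k|=|\lambda_j-\lambda_k|\geq\big(\sqrt{\lambda_j}-\sqrt{\lambda_k}\big)^2\geq\gamma^2(j-k)^2.
\]

3. We have $b_1=\int_0^1x^\beta\varphi_1^2\,dx>0$. For $k\geq2$, identity \eqref{key} gives $|b_k|\geq2\beta^2\lambda_1/\mu_k^2$. Since $e^{-\mu_k}\leq6/\mu_k^3$, the $k$-th term of the series is at most $3/(\beta^2\lambda_1\mu_k)$. This is summable because $\mu_k\geq\gamma^2(k-1)^2$.
\end{proof}

\subsection{A biorthogonal family}

\begin{prop}\label{bio}
Let $\gamma>0$ and let $\{\mu_k\}_{k\in\NN^*}$ be nonnegative numbers such that $|\mu_j-\mu_k|\geq\gamma^2(j-k)^2$ for all $j,k$. Then there are functions $\sigma_k\in L^2(0,8)$ and a constant $K$, depending only on $\gamma$, such that
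\begin{equation}\label{sigma}
\int_0^8e^{\mu_jt}\sigma_k(t)\,dt=\delta_{jk},\qquad\|\sigma_k\|_{L^2(0,8)}\leq Ke^{-\mu_k},\qquad\forall j,k\in\NN^*.
\end{equation}
\end{prop}

\begin{proof}
Fix $k$. For $f\in L^2(\RR)$ with compact support, write $\widehat f(\mu)=\int_\RR e^{\mu t}f(t)\,dt$. For $j\neq k$, let $h_j=|j-k|^{-3/2}$ and define
\[
(Q_jf)(t)=\frac{e^{h_j\mu_j}f(t)-f(t-h_j)}{e^{h_j\mu_j}-e^{h_j\mu_k}},
\qquad\mbox{so that}\qquad
\widehat{Q_jf}(\mu)=\frac{e^{h_j\mu_j}-e^{h_j\mu}}{e^{h_j\mu_j}-e^{h_j\mu_k}}\,\widehat f(\mu).
\]
The last fraction equals $0$ at $\mu=\mu_j$ and $1$ at $\mu=\mu_k$. If $f$ is supported in $[a,b]$, then $Q_jf$ is supported in $[a,b+h_j]$. Since $1\leq e^{h_j\mu_k}$, the norm of $Q_j$ on $L^2(\RR)$ satisfies
\[
\|Q_j\|\leq\frac{e^{h_j\mu_j}+e^{h_j\mu_k}}{|e^{h_j\mu_j}-e^{h_j\mu_k}|}
=\coth\frac{h_j|\mu_j-\mu_k|}{2}\leq\coth\frac{\gamma^2\sqrt{|j-k|}}{2}.
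\]
Each value of $|j-k|$ occurs at most twice. So $\sum_{j\neq k}h_j\leq2\sum_{n\geq1}n^{-3/2}\leq6$, and every finite product of operators $Q_j$ with distinct indices has norm at most
\[
K:=\prod_{n\geq1}\coth^2\frac{\gamma^2\sqrt n}{2}=\prod_{n\geq1}\Big(1+\frac{2}{e^{\gamma^2\sqrt n}-1}\Big)^2<\infty.
\]

Now take $f(t)=e^{-\mu_kt}\mathbf 1_{[1,2]}(t)$, for which $\widehat f(\mu_k)=1$ and $\|f\|_{L^2}\leq e^{-\mu_k}$, and put
\[
f_N=\Big(\prod_{j\leq N,\ j\neq k}Q_j\Big)f.
\]
Then $f_N$ is supported in $[0,8]$, its norm is at most $Ke^{-\mu_k}$, and $\widehat{f_N}(\mu_j)=\delta_{jk}$ for all $j\leq N$. A subsequence of $\{f_N\}$ converges weakly in $L^2(0,8)$, and its limit $\sigma_k$ satisfies \eqref{sigma}.
\end{proof}

\section{Main result}

The following statement contains Theorem \ref{old}.

\begin{thm}\label{main}
Let $\alpha\in[0,2)$ and $\omega=(\log2)/8$. There is a constant $r>0$, depending only on $\alpha$, with the following property. If $\rho>0$ and $u_0\in X$ satisfy $\|u_0-\varphi_1\|<R:=re^{-2\rho}$, then, for some control $p\in L^2(0,\infty)$, the mild solution of \eqref{eq} obeys
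\[
\|u(t)-\psi_1(t)\|\leq e^{-\rho e^{\omega t}-\lambda_1t},\qquad\forall t\geq0.
\]
\end{thm}

\begin{proof}
Let $T=8$ and $S(t)=e^{\lambda_1t}e^{-tA}$. Then $S(t)\varphi_k=e^{-\mu_kt}\varphi_k$, so $\|S(t)\|\leq1$ and $S(t)\varphi_1=\varphi_1$. Set $v(t)=e^{\lambda_1t}u(t)-\varphi_1$ and $v_0=v(0)$. Equation \eqref{mild} is equivalent to
\begin{equation}\label{v}
v(t)=\Big[S(t)v_0-\int_0^tp(s)S(t-s)B\varphi_1\,ds\Big]-\int_0^tp(s)S(t-s)Bv(s)\,ds.
\end{equation}

By the second item of Proposition \ref{spec}, we may use the functions $\sigma_k$ of Proposition \ref{bio}. On $(0,T)$ we choose
\[
p=\sum_{k\geq1}\frac{\langle v_0,\varphi_k\rangle}{b_k}\,\sigma_k.
\]
By the third item of Proposition \ref{spec}, this series converges absolutely in $L^2(0,T)$, and
\begin{equation}\label{cost}
\|p\|_{L^1(0,T)}\leq\sqrt T\,\|p\|_{L^2(0,T)}\leq C\|v_0\|,
\qquad C:=1+\sqrt T\,K\sum_{k\geq1}\frac{e^{-\mu_k}}{|b_k|}.
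\end{equation}
The constant $C$ depends only on $\alpha$. With this control the bracket in \eqref{v} vanishes at $t=T$. Indeed, by \eqref{sigma}, its component along each $\varphi_j$ is
\[
e^{-\mu_jT}\Big(\langle v_0,\varphi_j\rangle-b_j\int_0^Te^{\mu_js}p(s)\,ds\Big)=0.
\]

Let $r=1/(4C^2)$ and suppose that $\|v_0\|\leq r\theta$ for some $\theta\in(0,1)$. In particular, $C\|v_0\|\leq1/2$. By \eqref{v} and \eqref{cost}, the number $m=\max_{[0,T]}\|v(t)\|$ satisfies
\[
m\leq\|v_0\|+C\|v_0\|(1+m)\leq2C\|v_0\|+\frac m2,
\]
whence $m\leq4C\|v_0\|$. At $t=T$ only the last integral in \eqref{v} is left, so that $\|v(T)\|\leq C\|v_0\|m\leq4C^2\|v_0\|^2$. We have shown that
\begin{equation}\label{step}
\|v(0)\|\leq r\theta\quad\Longrightarrow\quad\max_{[0,T]}\|v(t)\|\leq\theta\quad\mbox{and}\quad\|v(T)\|\leq r\theta^2.
\end{equation}

By assumption, \eqref{step} applies with $\theta=e^{-2\rho}$. The system is invariant under time translations, so we can repeat the construction on each interval $[nT,(n+1)T]$, with $v(nT)$ in place of $v_0$. By induction, for every $n\geq0$,
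\[
\|v(nT)\|\leq r\theta^{2^n}\qquad\mbox{and}\qquad\max_{[nT,(n+1)T]}\|v(t)\|\leq\theta^{2^n}.
\]
By \eqref{cost}, the resulting control satisfies $\|p\|_{L^2(nT,(n+1)T)}\leq\theta^{2^n}$, and so it belongs to $L^2(0,\infty)$. Finally, for $t\in[nT,(n+1)T]$ we have $2^{n+1}\geq2^{t/T}=e^{\omega t}$, and therefore
\[
\|u(t)-\psi_1(t)\|=e^{-\lambda_1t}\|v(t)\|\leq e^{-\rho2^{n+1}-\lambda_1t}\leq e^{-\rho e^{\omega t}-\lambda_1t}.\qedhere
\]
\end{proof}

\end{document}
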